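\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\ha}{\widehat{\alpha}'(\theta_0)}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hh}{\widehat{h}_n}
\newcommand{\hv}{\widehat{\beta}_v}
\newcommand{\est}{\widehat{\Delta}_{n,\widehat{h}_n}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
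\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{A Short Analysis of the Correlation-induced\\ Finite Difference Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite difference (FD) estimators recover a derivative from noisy function values, with an accuracy that hinges on the perturbation. The correlation-induced estimator of Liang, Liu and Zhang learns the perturbation from pilot samples and then reuses them. Their main theorem gives its asymptotic bias, variance and mean squared error. We give a short, self-contained proof of this theorem. The rescaled error satisfies one exact identity, and conditioning once on the pilot samples yields all three expansions without any covariance estimates. The original proof assumes that moments can be exchanged with remainders that vanish in probability. We use only one consequence of that assumption, show that it is also necessary, and verify it in concrete settings. Two examples show that the theorem is false if the integrability assumptions behind the original proof are dropped.
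\end{abstract}

\section{Introduction}\label{sec:intro}

When a stochastic system can only be simulated, its derivatives are commonly estimated by finite differences. With $n$ independent sample pairs, the central FD (CFD) estimator has the smallest asymptotic mean squared error (MSE) at the perturbation $Cn^{-1/6}$. The constant $C$ involves a third derivative and the noise level, both of which are unknown.

\citet{LLZ} estimate $C$ by regression on pilot samples. They then shift and rescale those samples to imitate samples at the estimated perturbation, and include them in the final average. The result is the \emph{correlation-induced CFD} (Cor-CFD) estimator. Their main result, Theorem~4 of that paper, expands its bias, variance and MSE. It shows that the variance can fall below that of the optimally tuned CFD estimator.

The obstacle to a proof is that the same data determine the perturbation, the fitted means and the residuals. The original argument first computes the variance of a bootstrap variance and the bias and variance of three regression estimators. It then splits the mean of the Cor-CFD estimator into three terms and its variance into six. One of the six requires entrywise estimates for the covariance matrix of several dependent ratios. In this paper, we show that none of these calculations is needed.

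\subsection{Main Contributions}

1. \textit{We derive the three expansions from one identity.} In suitable units, the pilot data form a linear model with a fixed design and errors of order one. The residuals do not depend on the linear trend, so the estimated perturbation only multiplies quantities that are already of the size of the final error. Its consistency is therefore enough, and its dependence on the data plays no role. The whole proof is Appendices~\ref{app:pilot} and~\ref{app:main}. It uses Taylor's formula, uniform integrability and the law of total variance, and invokes no result of \citet{LLZ}.

2. \textit{We prove the theorem under weaker hypotheses than the original proof uses.} The original statement lists only smoothness and nondegeneracy conditions, but its proof uses two more ingredients. One is the consistency of the variance estimator, obtained there from a fourth moment and a differentiable noise level. The other is the assumption, declared in Appendix~B.2 of that paper, that expectations and variances may be exchanged with $o_p(\cdot)$. Neither ingredient can simply be deleted, so the statement read without them is false (Section~\ref{sec:examples}). We obtain the first from uniform integrability of the squared noise. We reduce the second to one tail condition, which is necessary and sufficient for the conclusion.

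3. \textit{We verify the tail condition.} It holds for truncated perturbations. It also holds for the unmodified estimator when the noise has bounded densities and fourth moments and all samples are pilot samples, or, under further conditions, only some of them. This part goes beyond the original theorem and is not used in its proof.

\subsection{Literature Review}

The optimal order of the perturbation goes back to \citet{FG} and \citet{ZS}. \citet{LL} propose estimating its constant in a pilot stage. \citet{LLP} develop that proposal and show that a negligible pilot budget attains the oracle MSE to first order. Their final average contains only second-stage samples, so the terms caused by sample reuse do not arise there.

The closest work is \citet{LLZ}, to which the estimator and the three expansions are due; see also the conference paper \citet{LLZwsc}. \citet{WLLZ} quote the theorem and apply the estimator in optimization. We know of no proof other than the original one. From it we take the idea of writing the reused samples through the residual projection of the regression. That proof uses the projection to cancel the linear trend in the bias calculation. We cancel the trend before taking any moment, which removes the covariance calculations as well.

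Our other tools are standard: restricting to an event of high probability, and splitting the square of a sum into diagonal and off-diagonal parts. Truncation of the pilot estimates already appears in Appendix~B.1 of \citet{LLZ}, who credit \citet{HJL}. The subsample averaging in Appendix~\ref{app:tail} is a familiar device for $U$-statistics \citep[cf.][]{Hoeffding}.

\subsection{Organization}

Section~\ref{sec:background} fixes the model, and Section~\ref{sec:pilot} treats the pilot stage. Section~\ref{sec:main} defines the estimator and states the theorem. Section~\ref{sec:implementation} gives sufficient conditions for the tail condition, Section~\ref{sec:examples} presents the counterexamples, and Section~\ref{sec:conclusions} concludes. The appendix contains all proofs.

\section{Background}\label{sec:background}

A simulation run at $\theta\in\Theta\subset\R$ returns $Y(\theta)$, with mean $\alpha(\theta)$ and standard deviation $\sigma(\theta)$. Each run uses fresh randomness. The target is $\alpha'(\theta_0)$ at an interior point $\theta_0$. Put $B=\alpha^{(3)}(\theta_0)/6$, $D=\alpha^{(5)}(\theta_0)/120$ and $\sigma=\sigma(\theta_0)$. One sample pair at perturbation $h>0$ gives
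\begin{align}\label{eq:model}
\Delta(h)=\frac{Y(\theta_0+h)-Y(\theta_0-h)}{2h}
=\alpha'(\theta_0)+Bh^2+\rho(h)+\frac{\varepsilon(h)}{h}.
\end{align}
The second equality defines the deterministic remainder $\rho(h)$ and the zero-mean noise $\varepsilon(h)$.

\begin{assumption}\label{ass:smooth}
The function $\alpha$ has five continuous derivatives near $\theta_0$, and $B\neq0$.
\end{assumption}

\begin{assumption}\label{ass:sigma}
As $\theta\to\theta_0$, we have $\sigma(\theta)\to\sigma\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{ass:ui}
For some $h_0>0$, the family $\{\varepsilon(h)^2:0<h<h_0\}$ is uniformly integrable.
\end{assumption}

Assumptions~\ref{ass:smooth} and~\ref{ass:sigma} are the hypotheses listed in Theorem~4 of \citet{LLZ}, except that we allow $D=0$. Assumption~\ref{ass:ui} is weaker than the condition $\lim_{h\to0}\E[\varepsilon(h)^4]<\infty$ of their Theorem~1, on which their analysis of the variance estimator rests. It is automatic when $(Y(\theta)-\alpha(\theta))/\sigma(\theta)$ has the same law for every $\theta$.

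By Taylor's formula and independence, as $h\to0$,
\begin{align}\label{eq:taylor}
\rho(h)=Dh^4+o(h^4),\qquad
s^2(h):=\Var[\varepsilon(h)]=\frac{\sigma^2(\theta_0+h)+\sigma^2(\theta_0-h)}{4}\to\frac{\sigma^2}{2}.
\end{align}
Thus the average of $n$ copies of $\Delta(xn^{-1/6})$ has MSE $\left(B^2x^4+\sigma^2/(2x^2)+o(1)\right)n^{-2/3}$. The leading coefficient has the unique positive minimizer $C=(\sigma^2/(4B^2))^{1/6}$. With real cube roots,
\begin{align}\label{eq:constants}
BC^2=\left(\frac{B\sigma^2}{4}\right)^{1/3},\qquad
\frac{\sigma^2}{2C^2}=2B^2C^4=\left(\frac{B^2\sigma^4}{2}\right)^{1/3},\qquad
2BC^3=\sign(B)\,\sigma.
\end{align}

\section{Constant Estimation from Pilot Samples}\label{sec:pilot}

Fix $K\geq2$ nonzero constants $c_1,\dots,c_K$ and set $h_k=c_kn_b^{-1/10}$. The construction depends only on $|h_k|$, so we take $c_k>0$. The $c_k$ must not all be equal, since otherwise the regression below is undefined. At each $h_k$, draw $n_b$ independent outputs $\Delta_j(h_k)$. Let $\bar\Delta_k$ be their mean, and let $S_k^2$ be the unbiased sample variance of the numbers $h_k\Delta_j(h_k)$.

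\citet{LLZ} apply least squares to the bootstrap mean and the bootstrap variance of $\bar\Delta_k$. The bootstrap mean is $\bar\Delta_k$ itself. Regressing it on $(1,h_k^2)$ defines the coefficients $(\ha,\hB)$. We write $\bX_e$ for the design matrix with these rows, and
\[
\bP=\boldsymbol{I}-\bX_e(\bX_e^\top\bX_e)^{-1}\bX_e^\top
\]
for the residual projection. The bootstrap variance is $n_b^{-2}\sum_j(\Delta_j(h_k)-\bar\Delta_k)^2=2S_k^2x_k$, where $x_k=(n_b-1)/(2n_b^2h_k^2)$. Regressing it on $x_k$ gives the estimator $\hv$ of $\sigma^2$, and hence the estimator $\hC$ of $C$:
\begin{align}\label{eq:plugin}
\hv=\frac{2\sum_kc_k^{-4}S_k^2}{\sum_kc_k^{-4}},\qquad
\hC=\left(\frac{\hv}{4\hB^2}\right)^{1/6}.
\end{align}

The following lemma contains all that we need about the pilot samples. It concerns the rescaled errors
\begin{align}\label{eq:U}
U_k=n_b^{2/5}\left(\bar\Delta_k-\alpha'(\theta_0)-Bh_k^2\right),\qquad \bU=(U_1,\dots,U_K)^\top,
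\end{align}
which are independent. Its proof is in Appendix~\ref{app:pilot}.

\begin{lemma}\label{lem:pilot}
Under Assumptions~\ref{ass:smooth}--\ref{ass:ui}, as $n_b\to\infty$,
\[
\E U_k\to Dc_k^4,\qquad \Var[U_k]\to\frac{\sigma^2}{2c_k^2},\qquad \E|\hv-\sigma^2|\to0,
\]
and the variables $U_k^2$, for large $n_b$, are uniformly integrable.
\end{lemma}

\section{The Correlation-induced FD Estimator}\label{sec:main}

\subsection{Construction of the Estimator}

Given a total of $n\geq Kn_b$ sample pairs, set $\hh=\hC n^{-1/6}$ and draw the remaining $n_2=n-Kn_b$ outputs at $\hh$. The value $n_2=0$ is allowed. The Cor-CFD estimator is
\begin{align}
\est&=\frac1n\left(\sum_{i=1}^{n_2}\Delta_i(\hh)+\sum_{k=1}^K\sum_{j=1}^{n_b}\Delta_j^{cor}(h_k)\right),\label{eq:estimator}\\
\Delta_j^{cor}(h_k)&=\frac{h_k}{\hh}\left(\Delta_j(h_k)-\ha-\hB h_k^2\right)+\ha+\hB\hh^2.\label{eq:transform}
\end{align}
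The recipe breaks down if $\hB\hv=0$ or if it calls for a run outside $\Theta$. In that case the estimator may be given any value.

\subsection{Asymptotic Analysis}

Fix any constants $0<C_-<C<C_+<\infty$, and let
\[
G=\{C_-\leq\hC\leq C_+\}
\]
be the event that $\hC$ is defined and lies between them. For large $n$, the recipe does not break down on $G$. Put $\bc=(c_1,\dots,c_K)^\top$ and
\[
p=\frac{n_b}{n},\qquad \Lambda=\sum_{k=1}^K(\bP\bc)_k\,c_k^4,\qquad q=\sum_{k=1}^K\frac{(\bP\bc)_k^2}{c_k^2}.
\]
The expansions asserted in Theorem~4 of \citet{LLZ} are
\begin{align}
\E\big[\est\big]={}&\alpha'(\theta_0)+\left\{\left(\frac{B\sigma^2}{4}\right)^{1/3}+\left(\frac{4B^2}{\sigma^2}\right)^{1/6}\sqrt p\,D\Lambda+o(1)\right\}n^{-1/3},\label{eq:bias}\\
\Var\big[\est\big]={}&\left(\frac{B^2\sigma^4}{2}\right)^{1/3}\big\{1+p(q-K)+o(1)\big\}\,n^{-2/3},\label{eq:variance}\\
\MSE\big[\est\big]={}&\Bigg\{3\left(\frac{B^2\sigma^4}{16}\right)^{1/3}+\left(\frac{4B^2}{\sigma^2}\right)^{1/3}\sqrt p\,D\Lambda\big(\sqrt p\,D\Lambda+\sign(B)\sigma\big)\nonumber\\
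&\quad+\left(\frac{B^2\sigma^4}{2}\right)^{1/3}p(q-K)+o(1)\Bigg\}\,n^{-2/3}.\label{eq:mse}
\end{align}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:ui} hold, and let $n_b,n\to\infty$ in any way with $Kn_b\leq n$.
\begin{enumerate}
\item We have $\P(G)\to1$, and \eqref{eq:bias}--\eqref{eq:mse} hold for the moments conditional on $G$.
\item The expansions \eqref{eq:bias}--\eqref{eq:mse} hold as written if and only if
\begin{align}\label{eq:tail}
\E\left[\big(\est-\alpha'(\theta_0)\big)^2\1_{G^c}\right]=o(n^{-2/3}).
\end{align}
\end{enumerate}
Both parts remain true if $\hC$ is replaced throughout by any function of the pilot samples that tends to $C$ in probability.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It rests on the identity
\begin{align}\label{eq:identity}
T:=n^{1/3}\big(\est-\alpha'(\theta_0)\big)=B\hC^2+\frac{\sqrt p\,W+N}{\hC}+R,
\end{align}
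where $W=\bc^\top\bP\bU$, the variable $N$ is the normalized second-stage noise, and $R$ is an explicit small remainder. We make two observations.

\begin{enumerate}
\item \textit{Theorem~\ref{thm:main} contains the original theorem.} The variable inside the expectation in \eqref{eq:tail} is zero with probability tending to one, so it is $o_p(n^{-2/3})$. Hence \eqref{eq:tail} is one instance of the exchange of $\E$ and $o_p$ that the original proof assumes throughout. Since \eqref{eq:tail} is necessary, any other condition that justifies the expansions must imply it.

\item \textit{The correction terms come from $W$ alone.} Its mean tends to $D\Lambda$, which shifts the bias. Its variance tends to $q\sigma^2/2$, whereas $Kn_b$ fresh samples would contribute $K\sigma^2/2$ in its place. This accounts for the factor $q-K$.
\end{enumerate}

\section{Implementation}\label{sec:implementation}

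If bounds $C_-<C<C_+$ are known, one can project $\hC$ onto $[C_-,C_+]$, choosing any point of the interval when $\hC$ is undefined. Then $G^c$ is empty, and \eqref{eq:bias}--\eqref{eq:mse} hold under Assumptions~\ref{ass:smooth}--\ref{ass:ui} alone. The next result, proved in Appendix~\ref{app:tail}, requires no such knowledge.

\begin{proposition}\label{prop:tail}
In the setting of Theorem~\ref{thm:main}, suppose that $\limsup_{h\to0}\E[\varepsilon(h)^4]<\infty$. Then \eqref{eq:tail}, and hence \eqref{eq:bias}--\eqref{eq:mse}, hold in each of the following cases.
\begin{enumerate}
\item $\hC$ is projected onto $[1/\log n_b,\ \log n_b]$.
\item $\hC$ is unmodified, the variables $Y(\theta)$ have uniformly bounded densities for $\theta$ near $\theta_0$, and either
\begin{itemize}
\item[i.] $n_2=0$, or
\item[ii.] $\Theta=\R$, $\alpha$ is Lipschitz, $\sigma(\cdot)$ is bounded, and $n_b/n^{5/6}\to\infty$.
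\end{itemize}
\end{enumerate}
\end{proposition}

Case 2.i is the allocation that \citet{LLZ} recommend for small budgets. Case 2.ii permits any fixed positive proportion of pilot samples.

\section{Counterexamples}\label{sec:examples}

Both examples use $\Theta=\R$, $\theta_0=0$ and the polynomial
\[
\alpha(\theta)=1-6\theta+6\theta^2-2.5\theta^3+0.1\theta^5
\]
from Example~2 of \citet{LLZ}. Both have $\sigma(\cdot)\equiv1$, so they satisfy every hypothesis listed in the original statement. The claims are proved in Appendix~\ref{app:examples}.

\begin{example}[The tail condition can fail]\label{exa:tail}
Let $Y(\theta)\sim\mathcal N(\alpha(\theta),1)$. Then $\E[\est]=+\infty$ whenever $n_b\geq2$ and $n_2\geq1$.
\end{example}

The cause is the rare event that $\hB$ is close to zero. The experiments that \citet{LLZ} report for this model take $n_2=0$, where Proposition~\ref{prop:tail} confirms the expansions.

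\begin{example}[Assumption~\ref{ass:ui} cannot be deleted]\label{exa:ui}
Let $Y(\theta)=\alpha(\theta)+(Z+J_\theta)/\sqrt2$, where $Z$ is standard normal and $J_\theta$ is independent of $Z$. For $0<|\theta|\leq1$, let $J_\theta$ take each of the values $\pm\theta^{-10}$ with probability $\theta^{20}/2$, and be zero otherwise. For other $\theta$, let it be a fair random sign. Then \eqref{eq:mse} fails when $n_b=o(n)$, even if $\hC$ is projected onto $[C/2,2C]$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

Once the linear trend is removed from the pilot means, the effect of sample reuse reduces to one linear form in $K$ independent variables. Its mean and variance give the expansions of Liang, Liu and Zhang. Under Assumptions~\ref{ass:smooth}--\ref{ass:ui}, the only obstruction is the contribution of extreme estimated perturbations, and truncation removes it. Like the original theorem, our analysis concerns fixed $c_k$, exact bootstrap moments and ordinary least squares. The randomized and weighted version used in their experiments is a natural next case.

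\appendix

\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

Fix $k$. Let $\varepsilon_1,\dots,\varepsilon_{n_b}$ be the noises in \eqref{eq:model} of the samples at $h_k$, so that $S_k^2$ is their sample variance. Put $\xi=n_b^{-1/2}\sum_j\varepsilon_j$. Then
\[
U_k=n_b^{2/5}\rho(h_k)+\xi/c_k,
\]
and \eqref{eq:taylor} gives the limits of the mean and the variance. For the other two claims, write
\begin{align}\label{eq:split}
\xi^2=Q+H,\qquad S_k^2=Q-\frac{H}{n_b-1},\qquad\text{where}\quad
Q=\frac1{n_b}\sum_j\varepsilon_j^2,\quad H=\frac1{n_b}\sum_{i\neq j}\varepsilon_i\varepsilon_j.
\end{align}
The products $\varepsilon_i\varepsilon_j$ with $i<j$ are orthogonal, so $\E[H^2]\leq2s^4(h_k)=O(1)$. Splitting each $\varepsilon_j^2$ according to whether it exceeds $t$ gives
\[
\E|Q-s^2(h_k)|\leq\frac{t}{\sqrt{n_b}}+2\,\E\big[\varepsilon_1^2\,\1\{\varepsilon_1^2>t\}\big].
\]
With $t=n_b^{1/4}$, Assumption~\ref{ass:ui} shows that $Q\to\sigma^2/2$ in $L^1$. By \eqref{eq:split}, $S_k^2\to\sigma^2/2$ in $L^1$, so $\hv\to\sigma^2$ in $L^1$ by \eqref{eq:plugin}. Also, $\xi^2$ is the sum of an $L^1$-convergent sequence and an $L^2$-bounded one. Hence $\xi^2$, and with it $U_k^2$, is uniformly integrable. \qed

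\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Step 1: The regression.}
Let $\bX$ be the matrix with rows $(1,c_k^2)$. It is $\bX_e$ with one column rescaled, so $\bP$ does not depend on $n_b$. By \eqref{eq:U}, the vector of the $\bar\Delta_k$ equals $\bX_e(\alpha'(\theta_0),B)^\top+n_b^{-2/5}\bU$. Least squares is linear and fits the first summand exactly. Therefore the residual vector is $n_b^{-2/5}\bP\bU$, and
\begin{align}\label{eq:ols}
\ha=\alpha'(\theta_0)+n_b^{-2/5}A_0,\qquad \hB=B+n_b^{-1/5}A_1,
\end{align}
where $(A_0,A_1)^\top=(\bX^\top\bX)^{-1}\bX^\top\bU$.

The variables $A_0$, $A_1$ and $W=\sum_k(\bP\bc)_kU_k$ are fixed linear forms in the independent $U_k$. By Lemma~\ref{lem:pilot}, their squares are uniformly integrable, and
\begin{align}\label{eq:W}
\E W\to D\Lambda,\qquad \Var[W]\to q\sigma^2/2.
\end{align}
By \eqref{eq:ols} and the lemma, $(\hB,\hv)\to(B,\sigma^2)$ in probability. So $\hC\to C$ in probability and $\P(G)\to1$. The formula \eqref{eq:plugin} is not used again, which accounts for the last sentence of the theorem.

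\medskip\noindent
\textbf{Step 2: The identity.}
Let $N=n^{-1/2}\sum_{i=1}^{n_2}\varepsilon_i(\hh)$ collect the second-stage noises. By \eqref{eq:model},
\[
\sum_{i=1}^{n_2}\Delta_i(\hh)=n_2\left(\alpha'(\theta_0)+B\hh^2+\rho(\hh)\right)+\frac{\sqrt n\,N}{\hh}.
\]
The average over $j$ of the bracket in \eqref{eq:transform} is the $k$th residual. Since $n_bh_kn_b^{-2/5}=\sqrt{n_b}\,c_k$,
\[
\sum_{k,j}\Delta_j^{cor}(h_k)=Kn_b\left(\ha+\hB\hh^2\right)+\frac{\sqrt{n_b}\,W}{\hh}.
\]
Add the two displays and substitute \eqref{eq:ols} and $\hh=\hC n^{-1/6}$. This gives \eqref{eq:identity}, with
\begin{align}\label{eq:R}
R=Kp^{2/3}n_b^{-1/15}A_0+Kp\,n_b^{-1/5}A_1\hC^2+(1-Kp)\,n^{1/3}\rho(\hh).
\end{align}
Here $0<p\leq1/K$. On $G$ we have $\hC\leq C_+$ and, uniformly, $\rho(\hh)=O(n^{-2/3})$. Hence $R\1_G\to0$ in $L^2$.

\medskip\noindent
\textbf{Step 3: Conditioning on the pilot samples.}
Let $\cF$ be the $\sigma$-field of the pilot samples. It determines $G$ and everything on the right of \eqref{eq:identity} except $N$. On $G$, the variable $N$ has conditional mean zero and conditional variance $(1-Kp)s^2(\hh)$. Thus
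\[
\E[T\1_G\mid\cF]=\left(B\hC^2+\frac{\sqrt p\,W}{\hC}+R\right)\1_G,\qquad
\Var[T\1_G\mid\cF]=(1-Kp)\,\frac{s^2(\hh)}{\hC^2}\,\1_G.
\]
The three differences
\[
\hC^2\1_G-C^2,\qquad \frac{\1_G}{\hC}-\frac1C,\qquad \frac{s^2(\hh)}{\hC^2}\1_G-\frac{\sigma^2}{2C^2}
\]
are uniformly bounded for large $n$ and tend to zero in probability, hence in $L^2$. The second still tends to zero in $L^2$ after multiplication by $W$, because $W^2$ is uniformly integrable. So $\E[T\1_G\mid\cF]$ differs from $BC^2+\sqrt p\,W/C$ by $o(1)$ in $L^2$. Now \eqref{eq:W} and the law of total variance give $\E[T\1_G]=b_n+o(1)$ and $\Var[T\1_G]=v_n+o(1)$, where
\[
b_n=BC^2+\frac{\sqrt p\,D\Lambda}{C},\qquad v_n=\frac{\sigma^2}{2C^2}\,(pq+1-Kp).
\]
Both sequences are bounded, so also $\E[T^2\1_G]=b_n^2+v_n+o(1)$.

\medskip\noindent
\textbf{Step 4: Conclusion.}
Note that $b_n^2=B^2C^4+C^{-2}\sqrt p\,D\Lambda\,(\sqrt p\,D\Lambda+2BC^3)$. By \eqref{eq:constants}, the expansions \eqref{eq:bias}--\eqref{eq:mse} therefore say exactly that $T$ has mean $b_n+o(1)$, variance $v_n+o(1)$ and second moment $b_n^2+v_n+o(1)$.

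Dividing $\E[T\1_G]$ and $\E[T^2\1_G]$ by $\P(G)\to1$ proves part~1. Condition \eqref{eq:tail} says that $T-T\1_G\to0$ in $L^2$, so it transfers the three formulas from $T\1_G$ to $T$. Conversely, \eqref{eq:mse} gives $\E[T^2\1_{G^c}]=\E[T^2]-\E[T^2\1_G]\to0$, which is \eqref{eq:tail}. \qed

\section{Proofs in Sections~\ref{sec:implementation} and~\ref{sec:examples}}

\subsection{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

The fourth moment gives $\Var[Q]=O(1/n_b)$. By \eqref{eq:split}, $\bU$ is then bounded in $L^4$, and $\Var[\hv]=O(1/n_b)$. The event $G$ occurs whenever $(\hB,\hv)$ lies in a small fixed neighborhood of $(B,\sigma^2)$. So \eqref{eq:ols} and Markov's inequality give
\begin{align}\label{eq:rare}
\P(G^c)=O(n_b^{-4/5}).
\end{align}

\noindent\textbf{Case 1.}
For large $n_b$, the projection does not change $G$. Since $\hh\leq n^{-1/6}\log n$, both $n^{1/3}\rho(\hh)$ and $s^2(\hh)$ are uniformly bounded. By \eqref{eq:identity} and \eqref{eq:R},
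\[
\E[T^2\mid\cF]\leq O(\log^4n_b)\,(1+\|\bU\|^2).
\]
The Cauchy--Schwarz inequality and \eqref{eq:rare} give $\E[T^2\1_{G^c}]=O(n_b^{-2/5}\log^4n_b)\to0$.

\medskip\noindent\textbf{Case 2.}
The densities ensure that $\hB\hv\neq0$ almost surely. We first bound a negative moment of $\hv$. Use the notation of Appendix~\ref{app:pilot} with $k=1$ and $n_b\geq6$. The sample variance $S_1^2$ is the average of $(\varepsilon_i-\varepsilon_j)^2/2$ over $i\neq j$. It is therefore also the average of $\frac1{10}\sum_{l=1}^5(\varepsilon_{j_l}-\varepsilon_{j_6})^2$ over all six-tuples of distinct indices. By Jensen's inequality,
\[
\E[S_1^{-4}]\leq100\,\E\left[\|(\varepsilon_1-\varepsilon_6,\dots,\varepsilon_5-\varepsilon_6)\|^{-4}\right]=O(1),
\]
because this vector has a uniformly bounded density and $\|x\|^{-4}$ is integrable near zero in $\R^5$. By \eqref{eq:plugin}, $1/\hv$ is bounded in $L^2$.

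By the Cauchy--Schwarz inequality, $\hC^{-6}=4\hB^2/\hv$ and $|\hB\hC^2|^3=|\hB|\hv/4$ have bounded means. H\"older's inequality then shows that $W/\hC$ is bounded in $L^{12/5}$. Regroup \eqref{eq:identity} as
\begin{align}\label{eq:regroup}
T=\left[\frac{\sqrt p\,W}{\hC}+Kp\,\hB\hC^2+Kp^{2/3}n_b^{-1/15}A_0\right]+\frac N{\hC}+(1-Kp)\,n^{1/3}\left(B\hh^2+\rho(\hh)\right).
\end{align}
The square bracket is bounded in $L^{12/5}$, so its second moment on $G^c$ is $O(\P(G^c)^{1/6})\to0$. In case 2.i the other two terms are absent.

In case 2.ii, the second moment of $N/\hC$ on $G^c$ is at most $\sup_hs^2(h)\,\E[\hC^{-2}\1_{G^c}]$. This tends to zero because $\E[\hC^{-6}]=O(1)$. Finally, $Bh^2+\rho(h)=\E\Delta(h)-\alpha'(\theta_0)$ is bounded because $\alpha$ is Lipschitz. By \eqref{eq:rare}, the last term of \eqref{eq:regroup} has second moment $O(n^{2/3}n_b^{-4/5})\to0$ on $G^c$. \qed

\subsection{Proofs for the Counterexamples}\label{app:examples}

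\textbf{Example~\ref{exa:tail}.}
Normal sample means and sample variances are independent. Thus $\hB$, $W$ and $A_0$ are Gaussian and jointly independent of $\hv$, and $N$ is Gaussian and independent of $\cF$. The variable $\hB$ is nondegenerate, so
\[
\E\big[|\hB|^{-2/3}\big]<\infty,\qquad \E\big[|\hB|^{-4/3}\big]=\infty.
\]
Also $\E[\hv^{-1/6}]<\infty$, since $\hv$ is at least a positive multiple of a $\chi^2_{n_b-1}$ variable. Hence $\hC^2$, $\hB\hC^2$, $W/\hC$ and $N/\hC$ are integrable. So every term in \eqref{eq:regroup} is integrable except the one containing $\rho(\hh)=0.1\,\hh^4$. When $n_2\geq1$, that term is a positive multiple of $\hv^{2/3}|\hB|^{-4/3}$, whose mean is $+\infty$. \qed

\medskip\noindent
\textbf{Example~\ref{exa:ui}.}
Each of the $2Kn_b$ pilot runs has $J_\theta\neq0$ with probability $O(n_b^{-2})$. With probability tending to one, the pilot samples therefore coincide with those of the Gaussian model with variance $1/2$. Step~1 of Appendix~\ref{app:main}, applied to that model, shows that $A_0$, $A_1$ and $W$ are bounded in probability. It also shows that $\hC\to x:=2^{-1/6}C$ in probability, with or without the projection.

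The true noise has $s^2\equiv1/2$, and $p\to0$. Hence \eqref{eq:identity} and \eqref{eq:R} give $\E[T^2\mid\cF]\to B^2x^4+1/(2x^2)$ in probability. By Fatou's lemma and the uniqueness of the minimizer $C$,
\[
\liminf\, n^{2/3}\,\MSE\big[\est\big]\geq B^2x^4+\frac1{2x^2}>B^2C^4+\frac1{2C^2}.
\]
The right side is the limit that \eqref{eq:mse} asserts when $p\to0$. \qed

\end{document}
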